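# Collapse of the posterior distribution in a deformable model of fMRI group data

Claude

*Autonomous unpublished manuscript*

## Abstract

In [Kel10], the registration errors of an fMRI group study are modeled as random deformations of a voxelwise template, and the posterior distribution is shown to be consistent when the number $n$ of subjects grows on a fixed voxel grid. We ask how many subjects are needed on a fine grid. Consider $D$-dimensional images, deformations of width $\omega$ voxels, and a given spatial standard error $\sigma_S$. In a high-resolution regime where the plain voxelwise average has squared error $1/n$ per voxel, we prove that the posterior squared error has exact order

$$\frac1n+\min\Big\{1,\ \sigma_S^2\,\omega^{D-2}\,\frac{\log n}{n}\Big\}.$$

Modeling spatial uncertainty thus costs only a constant factor for curves, and a factor $\log n$ for planar images. For volumes, it destroys consistency unless $n\gg\omega\log\omega$. The cause is a collapse of the deformations, which agree across subjects to leave part of the template unobserved.

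When $\sigma_S^2$ has its usual inverse-Gamma prior, the collapse occurs in every dimension. It is prevented neither by constraining the deformations to sum to zero, nor by a voxel-scale Markov random field prior on the template.

## 1 Introduction

The activation maps of different subjects are never perfectly aligned. Keller [Kel10, Chapter 4] accounts for this by treating each map as a noisy version of a common template $\mu$, warped by a hidden displacement field. The template has one value per voxel, and these values have an exchangeable Gaussian prior. Consistency of the posterior is deduced from Doob's theorem, with the number $d$ of voxels held fixed.

In applications, however, $d$ is about $10^5$ and $n$ about $40$. Moreover, the experiments in [Kel10, Section 5.8] show an unexplained contrast: a procedure based on the most probable displacements works on a 2D example, and fails on its 3D analog. It is therefore natural to ask how the number of subjects required by this model depends on the resolution, and on the dimension.

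The answer comes from the following balance. Once $\mu$ is integrated out, each template voxel seen by $n$ subjects costs about $\frac12\log n$ in log likelihood. This is the Occam factor of [Mac92]. A voxel onto which nothing is displaced costs nothing. If all subjects move one control point by the same $a$ voxels, about $a\omega^{D-1}$ template voxels are vacated, with almost no loss of fit when the template is regular. The prior charges $na^2/2\sigma_S^2$ for this move. The best trade-off is

$$a/\omega\approx\sigma_S^2\,\omega^{D-2}\log n/n .$$

We show that this calculation gives the exact order of the posterior error. The main difficulty is to control all joint configurations of the $n$ deformations, and to prove that the probable ones vacate the *same* voxels in nearly all subjects.

Earlier theory on deformable templates concerns other regimes. Consistency of the MAP estimator on a fixed grid is proved in [AAT07]. Posterior contraction rates for randomly translated curves are obtained in [BG13], and a prior-induced bias in curve alignment is exhibited in [Cas12]. Translations cannot compress the template, so the present effect does not arise there. The inconsistency found in [DATP17] is due to optimizing over the transformations, whereas here they are integrated out.

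Degenerate deformations are well known in practice, under the names of shape collapse [DOC13] and pinching [MRSS15]. A standard precaution in groupwise registration is to center the deformations [BHP04, LM06]. Loss of injectivity under rounding is studied in [Gui16]. To our knowledge, neither the collapse of an exact posterior distribution nor its dependence on the dimension has been established before.

Section 2 describes the model. Section 3 gives the exact order of the posterior error. Section 4 extends the inconsistency to a large class of priors, and Section 5 discusses the consequences. Proofs are given in the appendices.

## 2 Observation model

### 2.1 Deformation fields

Let $\omega\ge2$ and $m\ge2$ be integers, and $L=2(m+1)\omega$. The search volume is $\mathcal V=\{1,\dots,L\}^D$, with $d=L^D$ voxels. The $B=m^D$ control points $v_b$ form the grid $\{2\omega,4\omega,\dots,2m\omega\}^D$, so that $B\omega^D\le d\le3^DB\omega^D$. Elementary displacements $w=(w_b)\in(\mathbb R^D)^B$ define the field

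$$u_w(z)=\sum_{b}\mathcal K_b(z)\,w_b,\qquad \mathcal K_b(z)=\exp\big(-|z-v_b|^2/2\omega^2\big).$$

We write $\varphi_w(v)$ for the voxel nearest to $v+u_w(v)$. It is obtained by rounding each coordinate, with $[s]=\lfloor s+\frac12\rfloor$, and truncating it to $[1,L]$.

The data are generated from a fixed template $\mu_0$:

$$y_i(v)=\mu_0\big(\varphi_{w_i^0}(v)\big)+\varepsilon_i(v),\qquad 1\le i\le n,\ v\in\mathcal V .$$

The $\varepsilon_i(v)$ are $\mathcal N(0,1)$, the $w^0_{i,b}$ are $\mathcal N(0,\sigma_0^2I_D)$ with $\sigma_0\ge0$, and all these variables are independent. This is the model of [Kel10, Sections 4.2–4.3], with homoscedastic noise.

### 2.2 Prior specification

The data are analyzed under

$$y_i(v)\sim\mathcal N\big(\mu(\varphi_{w_i}(v)),\sigma^2\big),\qquad \mu_k\sim\mathcal N(\eta,\nu^2),\qquad w_{i,b}\sim\mathcal N(0,\sigma_S^2I_D),$$

independently at each level. Until Section 4, we condition on $\theta=(\eta,\nu^2,\sigma^2)$. We consider two treatments of the spatial standard error.

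- **Case F.** $\sigma_S\in(0,L]$ is fixed, for instance at its true value $\sigma_0$.
- **Case E.** $\sigma_S^2$ is estimated, under a fixed inverse-Gamma prior $\mathcal{IG}(a_0,b_0)$.

The number of observations displaced to voxel $k$ is $n_k=\#\{(i,v):\varphi_{w_i}(v)=k\}$. Without deformation, $n_k=n$ for all $k$.

### 2.3 Asymptotic framework

Let $\mathrm{osc}_s(v)=\max\{|\mu_0(v')-\mu_0(v)|:v'\in\mathcal V,\ |v'-v|_\infty\le s\}$, and partition $\mathcal V$ into cubes $Q$ of side $\omega$. We assume that, for some $A>0$ and $\alpha\in[1,2]$:

- **A1.** $|\mu_0|\le A$.
- **A2.** $\sum_{v\in Q}\mathrm{osc}_s(v)^2\le A^2\omega^D(s/\omega)^\alpha$ for every cube $Q$ and every $s\ge1$.

Templates with Lipschitz constant $O(1/\omega)$ satisfy A2 with $\alpha=2$. A spherical activation on a flat background satisfies it with $\alpha=1$.

Define

$$\tau=\sigma_S^2\,\omega^{D-2}\,\frac{\log n}{n},\qquad t=\begin{cases}\min(1,\tau)&\text{in case F,}\\ 1&\text{in case E,}\end{cases}\qquad r=\frac1n+t .$$

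Our results are non-asymptotic. They are informative when $r$ is large compared to the remainder

$$\zeta=\log n\,\Big(\sqrt{\frac{n\log L}{\omega^D}}+n\Big(\frac{1+\sigma_0}{\omega}\Big)^{\alpha}+\frac1\omega\Big).$$

For fixed $n$, $m$ and $\sigma_0$, this remainder vanishes as $\omega\to\infty$.

Estimating $\mu_0$ is easy in this framework. By inequality (A.4) below, the voxelwise average $\bar y=n^{-1}\sum_iy_i$ satisfies

$$d^{-1}\,\mathbb E\|\bar y-\mu_0\|^2\le(1+C\zeta)/n .$$

## 3 Posterior estimation error

### 3.1 Exact rate

**Theorem 1 (Exact order of the posterior error).** *Assume A1 and A2, and let $\Theta$ be a compact subset of $\mathbb R\times(0,\infty)^2$. There exist positive constants $c,C,M,n_0$, depending only on $D,A,\Theta,a_0,b_0$, with the following property. For $n\ge n_0$, with probability at least $1-C\zeta/r$, we have for all $\theta\in\Theta$:*

*i)* $\ \pi\big(cr\le d^{-1}\|\mu-\mu_0\|^2\le Cr\ \big|\ y,\theta\big)\ge1-C\zeta/r.$

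*ii) If $t\ge1/n$, then with posterior probability at least $1-C\zeta/r$,*

$$\#\{k:n_k\le M\}\ge c\,t\,d\qquad\text{and}\qquad\Big(\frac1{nB}\sum_{i,b}|w_{i,b}|^2\Big)^{1/2}\ge c\,t\,\omega.\tag{1}$$

*iii) In case F, if $t\ge1/n$, then (1) also holds at every point where the density $\pi(w_1,\dots,w_n\mid y,\theta)$ is at least half its supremum.*

The constants do not depend on $n$, on the resolution, or on the number of control points. When $t=1$, a fixed fraction of the template is thus informed by a bounded number of observations, however large $n$ is. Statement iii) covers the conditional posterior mode on which the approximate procedure of [Kel10, Section 5.8] is based.

### 3.2 Influence of the dimension

Consider case F with the true value $\sigma_S=\sigma_0>0$. Let $\sigma_0$ and $m$ be fixed, $\alpha=2$, and $\omega\to\infty$. Theorem 1 gives the following rates, each valid over a range of $n\ge n_0$ in which $\zeta/r\to0$.

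| Dimension | Posterior error | Voxelwise average | Range |
|---|---|---|---|
| $D=1$ | $1/n$ | $1/n$ | $n\le\omega^{1/4}$ |
| $D=2$ | $\log n/n$ | $1/n$ | $n\le\omega^{1/2}$ |
| $D=3$ | $\min(1,\ \omega\log n/n)$ | $1/n$ | $n=o(\omega^{3/2})$ |

In dimensions one and two, any $n\to\infty$ in these ranges ensures consistency. In dimension three, the posterior is consistent if and only if $n/(\omega\log\omega)\to\infty$. In terms of voxels, the critical sample size is $d^{1/3}\log d$.

In case E, the posterior is inconsistent in every dimension as soon as $\zeta\to0$. Furthermore,

$$\mathbb E[\sigma_S^2\mid w,y,\theta]=\frac{b_0+\frac12\sum_{i,b}|w_{i,b}|^2}{a_0+nDB/2-1}.$$

By (1), the posterior mean of $\sigma_S^2$ is then at least $c\omega^2$, even if the images are perfectly aligned.

### 3.3 Posterior mean estimate

The estimator used in [Kel10] is the posterior mean. One might hope that averaging over the deformations would fill in the vacated voxels. This fails already for uniform activations on a flat background.

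**Corollary 2.** *Assume A1, A2 and $t=1$. Suppose that $\mu_0$ takes only the values $0$ and $\mu_+$, and fix $\theta$ with $0<\eta<\mu_+$. For $n\ge n_0$, with probability at least $1-C\zeta$,*

$$d^{-1}\big\|\mathbb E[\mu\mid y,\theta]-\mu_0\big\|^2\ge c .$$

*Here the constants depend only on $D,A,\mu_+,\theta,a_0,b_0$.*

## 4 Extension to the full hierarchical model

We now show that the collapse is not removed by estimating $\theta$, by regularizing the template at the voxel scale, or by centering the deformations.

Let $\sigma^2$ have any fixed prior on $(0,\infty)$. Let the deformations follow either the prior of case E or its *centered* version, in which, given $\sigma_S$, they are conditioned on $\sum_iw_i=0$. Independently, let $\mu$ have a prior density $\pi_1$ such that, for some $K_0,\epsilon_0>0$:

- **P1.** $\pi_1(\mu)\ge\exp\big(-K_0(d+\|\mu\|^2)\big)$ for all $\mu$.
- **P2.** $\pi_1(\mu)\le e^{K_0d}$ whenever $\|\mu-\mu_0\|^2\le\epsilon_0d$.

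**Theorem 3 (Inconsistency in the full model).** *Assume A1, A2, P1 and P2. There exist positive constants $c,C,n_0$, depending only on $D,A,K_0,\epsilon_0,a_0,b_0$ and the prior of $\sigma^2$, such that for $n\ge n_0$, with probability at least $1-C\zeta$,*

$$\pi\big(d^{-1}\|\mu-\mu_0\|^2\le c\ \big|\ y\big)\le2e^{-d}.$$

Conditions P1 and P2 hold in the following situations.

- **The prior of [Kel10].** Any fixed hyperprior on $(\eta,\nu^2)$ is allowed, provided that the empirical variance of $\mu_0$ over voxels is at least some $v_0>0$. P1 follows by restricting $(\eta,\nu^2)$ to a compact set. P2 holds with $\epsilon_0=v_0/4$, because $\pi_1(\mu)\le(2\pi e\,\mathrm{var}(\mu))^{-d/2}$.
- **Gaussian Markov random fields** with zero mean, whose precision matrix has its spectrum in a fixed compact subset of $(0,\infty)$.
- **Spatial mixture models** with finitely many fixed Gaussian classes, and any distribution on the labels, such as a Potts field.

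## 5 Discussion

At high resolution, the exact posterior in this model is worse than the voxelwise average it was designed to improve, even though the likelihood is correctly specified. The prior treats adjacent template voxels as separate parameters. When the true template is regular, the deformations are used to economize on these parameters.

This affects the remedies considered in [Kel10], where the main practical obstacle is the slow mixing of the Markov chain. In the regime of Theorem 3, a perfectly mixing sampler would converge to a collapsed template.

The dependence on dimension agrees with the contrast observed between 2D and 3D experiments, and supports the suggestion in [Kel10] to work on the cortical surface. As a heuristic order of magnitude, the balance of Section 1 for one isolated control point gives

$$a\approx\tfrac12\sigma_S^2(2\pi\omega^2)^{(D-1)/2}\log n/n .$$

With the values $\omega=4$, $\sigma_S=1$ and $n=30$ of those experiments, this is $0.6$ voxel in 2D and $6$ voxels in 3D. These sizes lie outside the range of our theorems, and we do not claim that collapse was the cause of the reported failure.

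Our proofs use nearest-voxel interpolation and homoscedastic noise. They do not cover registration errors large enough to dominate the error of the voxelwise average. Nor do they cover priors whose variance at the voxel scale vanishes as the grid is refined, such as the Gaussian process used in [WDL22]. Theorem 3 shows that a consistent method of this kind must violate P1 or P2, or else change the deformation model.

## Appendix A. Geometry of the rounded deformations

Throughout the appendices we assume $\zeta\le r$, since otherwise the statements are void. The constants $c,C$ may change from line to line, and $n_0$ is increased finitely many times. Set

$$\rho=\nu^2/\sigma^2,\qquad\Lambda=\log(1+n\rho),\qquad H=nDB\log(dL).$$

From $\zeta\le r\le2$ we obtain, for $n\ge n_0$,

$$\tfrac12\log n\le\Lambda\le2\log n,\qquad \frac1\omega+n\Big(\frac{1+\sigma_0}{\omega}\Big)^\alpha\le\frac r{\log n},\qquad n\le H\le\sqrt{dH}\le\frac{Crd}{\log n}\le d.\tag{A.1}$$

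Also, $e^{-H}$ and $1/d$ are both at most $1/\omega\le\zeta$.

A *map* is a function $\psi:\mathcal V\to\mathcal V$ of the form $\varphi_w$. A *configuration* is an $n$-tuple $\varphi=(\varphi_1,\dots,\varphi_n)$ of maps, and $p(\varphi)$ is its prior probability. We write $\psi^{(n)}=(\psi,\dots,\psi)$. For a map $\psi$, let

$$h(\psi)=d-\#\psi(\mathcal V),\qquad R_1(\psi)=\min_\mu\|\mu_0-\mu\circ\psi\|^2$$

be its number of vacated voxels and its lack of fit.

**Lemma A.1.** *There are at most $e^{H/n}$ maps, and hence at most $e^H$ configurations.*

**Proof.** The $j$-th coordinate of $\varphi_w$ is determined by which of $N=d(L-1)$ affine functions of $(w_{b,j})_b\in\mathbb R^B$ are nonnegative. An arrangement of $N$ hyperplanes produces at most $\sum_{l\le B}\binom Nl\le(dL)^B$ such patterns. There are $D$ coordinates. $\square$

**Lemma A.2.** *For every $w$ and for $\beta\in\{1,\alpha\}$,*

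$$h(\varphi_w)\le C\Big(\frac d\omega+\omega^{D-1}\sum_b|w_b|\Big),\qquad\|\mu_0\circ\varphi_w-\mu_0\|^2\le\frac C{\omega^\beta}\Big(d+\omega^D\sum_b|w_b|^\beta\Big).$$

**Proof.** Write $u=u_w$ and $T=d/\omega+\omega^{D-1}\sum_b|w_b|$. Summing over all grid lines parallel to a given axis, we have $\sum_{\rm lines}\max\mathcal K_b\le C\omega^{D-1}$. We remove from $\mathcal V$ three sets, each of size at most $CT$.

1. Remove the voxels $v$ for which
$$\sum_b|w_b|\sup_{|z-v|_\infty\le\omega}\big(\mathcal K_b(z)+\omega|\nabla\mathcal K_b(z)|_1\big)>\omega/4 .$$
The left-hand side sums over $v$ to at most $C\omega^D\sum_b|w_b|$, so there are at most $CT$ such voxels. On the cube of radius $\omega$ around any other voxel, $|u|_\infty\le\omega/4$ and $u$ is $\frac14$-Lipschitz for $|\cdot|_\infty$.

2. Remove the voxels at which truncation occurs. On a line parallel to axis $j$, coordinate $j$ is truncated at no more than $2\max|u_j|+1$ voxels. Summing over lines gives at most $CT$.

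3. Remove the voxels within distance one, for $|\cdot|_\infty$, of a pair of axis neighbors at which $[u]$ differs. Along a grid line, the derivative of $u_j$ is a positive function times $\sum_{l=1}^m(\text{affine function of }s)\,e^{2ls/\omega}$. By Rolle's theorem, it is identically zero or has at most $2m-1$ zeros. Hence $[u_j]$ jumps at most $2m+2\sum_b|w_b|\max\mathcal K_b$ times on this line. Since $mL^{D-1}\le d/\omega$, the total is at most $CT$.

Suppose that two remaining voxels have the same image. Then $v-v'=[u(v')]-[u(v)]$. By step 1, $|v-v'|_\infty\le1+\omega/2\le\omega$, and then $|v-v'|_\infty\le1+\frac14|v-v'|_\infty$. Thus $|v-v'|_\infty\le1$. Step 3 now gives $[u(v)]=[u(v')]$, so $v=v'$. The map $\varphi_w$ is therefore injective on the remaining voxels, which proves the first bound.

For the second bound, note that A1 and A2 imply A2 with exponent $1$ and constant $2A$. On a cube $Q$,

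$$|\varphi_w(v)-v|_\infty\le s_Q:=1+\sum_b|w_b|\max_Q\mathcal K_b .$$

Hence $\|\mu_0\circ\varphi_w-\mu_0\|^2\le C\omega^{D-\beta}\sum_Qs_Q^\beta$. The sums of $\max_Q\mathcal K_b$ over $b$, and over $Q$, are both bounded by $C$. Jensen's inequality then yields $\sum_Qs_Q^\beta\le C(d/\omega^D+\sum_b|w_b|^\beta)$. $\square$

For a configuration $\varphi$, let $\bar h=n^{-1}\sum_ih(\varphi_i)$. Let $\delta$ be the infimum of $\big((nB\omega^2)^{-1}\sum_{i,b}|w_{i,b}|^2\big)^{1/2}$ over all displacements that produce $\varphi$. Lemma A.2 and the Cauchy–Schwarz inequality give

$$\bar h+\frac1n\sum_i\|\mu_0\circ\varphi_i-\mu_0\|^2\le Cd\,(\delta+1/\omega).\tag{A.2}$$

In case F, a Chernoff bound based on $\mathbb Ee^{Z^2/4}=\sqrt2$ for standard normal $Z$, together with the identity $n\omega^2/\sigma_S^2=\omega^D\log n/\tau$, gives

$$\log p(\varphi)\le nDB-c\,\delta^2d\log n/\tau.\tag{A.3}$$

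Finally, let $x=(\mu_0\circ\varphi_{w_i^0})_i$ be the noiseless data, and $x^0=(\mu_0,\dots,\mu_0)$. Lemma A.2 with $\beta=\alpha$ gives

$$\mathbb E\|x-x^0\|^2\le Cnd\big((1+\sigma_0)/\omega\big)^\alpha.\tag{A.4}$$

**Lemma A.3 (A compressing map).** *If $C\le a\le c\omega$, there is a map $\psi$ such that*

$$h(\psi)\ge c\,ad/\omega,\qquad R_1(\psi)\le A^2d\,\omega^{-\alpha},\qquad\log p(\psi^{(n)})\ge-CH-\frac{nBa^2}{2\sigma_S^2}.$$

*The last term is absent in case E. Moreover, $\log p(\mathrm{id}^{(n)})\ge-CH$.*

**Proof.** Let $m'=2\lfloor m/2\rfloor$. If the first coordinate of $v_b$ is $2l\omega$ with $l\le m'$, let $w_b^\circ$ be $(-1)^{l+1}a$ times the first basis vector. Otherwise set $w^\circ_b=0$. The only nonzero component of $u_{w^\circ}$ is the first, which equals $a\,\Gamma(z_1)\prod_{j\ge2}\Gamma_0(z_j)$, with

$$\Gamma(s)=\sum_{l\le m'}(-1)^{l+1}e^{-(s-2l\omega)^2/2\omega^2},\qquad\Gamma_0(s)=\sum_{l\le m}e^{-(s-2l\omega)^2/2\omega^2}.$$

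We have $\Gamma_0\ge e^{-2}$ on $[1,L]$. By the alternating series bound, $\Gamma(1)\ge0\ge\Gamma(L)$, and $(-1)^{l+1}\Gamma(2l\omega)\ge1-2e^{-2}>\frac12$ for $l\le m'$.

Let $\mathcal W=w^\circ+[-\epsilon,\epsilon]^{DB}$. If $\epsilon$ and $a/\omega$ are below a small constant, every $w\in\mathcal W$ satisfies $|u_w-u_{w^\circ}|_\infty\le\frac14$ and $|\partial_1u_{w,1}|\le\frac14$. Then $\varphi_w$ preserves each line parallel to the first axis.

Along such a line, $v_1+[u_{w,1}(v)]$ has increments in $\{0,1,2\}$. It starts at $1$ or above and ends at $L$ or below, so no truncation occurs. Two consecutive increments cannot both vanish. Each fiber of $\varphi_w$ thus consists of at most two adjacent voxels, and

$$R_1(\varphi_w)\le\sum_v\mathrm{osc}_1(v)^2\le A^2d\,\omega^{-\alpha}.$$

For odd $l<m'$, the integer $[u_{w,1}]$ decreases by at least $ae^{-2(D-1)}-\frac32\ge ca$ between $2l\omega$ and $2(l+1)\omega$. Each unit decrease is a zero increment, and removes one voxel from the image. There are $m'/2\ge m/3$ such intervals on each of $L^{D-1}$ lines, so $h(\varphi_w)\ge cad/\omega$.

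It remains to choose $w\in\mathcal W$ whose map has enough prior mass.

In case F, the symmetry of the cube and $\sigma_S\le L$ show that $\mathcal W$ has probability at least $e^{-Ba^2/2\sigma_S^2}(c/L)^{DB}$. By Lemma A.1, some map accounts for a fraction $e^{-H/n}$ of this probability.

In case E, choose a map that accounts for a fraction $e^{-H/n}$ of the volume of $\mathcal W$. For $\sigma_S\in[\omega,2\omega]$, the Gaussian density is at least $(c/\omega)^{DB}$ on $\mathcal W$. This interval has prior mass at least $c\omega^{-2a_0}\ge e^{-CH}$.

The same bounds apply with $a=0$, in which case every $w\in\mathcal W$ produces the identity. $\square$

## Appendix B. Likelihood conditional on the displacements

Given $\varphi$, group the observations according to the voxel $k$ they are displaced to. Let $\bar y_k,\bar x_k,\bar\varepsilon_k$ be the group means, set to zero if $n_k=0$. Let $P$ be the orthogonal projection onto vectors that are constant within groups.

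Let $e_k$ be the fraction of subjects $i$ such that $k\notin\varphi_i(\mathcal V)$. Then $\sum_ke_k=\bar h$ and $n_k\ge n(1-e_k)$. Since $\sum_kn_k=nd$, it follows that

$$\#\{k:n_k=0\}\le\bar h,\qquad\#\{k:n_k<n/2\}\le2\bar h,\qquad\sum_k\frac{|n_k-n|}n\le2\bar h.\tag{B.1}$$

We use the following consequence of [LM00, Lemma 1]. If the $Z_k$ are independent standard normal variables and $0\le b_k\le1$, then for all $s>0$,

$$\mathbb P\Big(\Big|\sum_k b_k(Z_k^2-1)\Big|>2\sqrt{s\textstyle\sum_k b_k}+2s\Big)\le2e^{-s}.$$

Apply it with $Z_k=\sqrt{n_k}\,\bar\varepsilon_k$ and $s=2H$, first with $b_k=1$, then with $b_k=|n_k-n|/(nn_k)$. Add a Gaussian tail bound conditional on $x$, and take a union bound over all configurations. Also apply Markov's inequality to (A.4).

We obtain an event $\Omega$ of probability at least $1-C\zeta/r$, which does not depend on $\theta$, and on which, for every configuration,

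$$\big|\|P\varepsilon\|^2-d\big|\le\bar h+C\sqrt{dH},\qquad\sum_k\frac{|n_k-n|}n\,\bar\varepsilon_k^2\le C(\bar h+H),\tag{B.2}$$

$$|\langle\varepsilon,(I-P)x\rangle|\le2\sqrt H\,\|(I-P)x\|,\qquad\|x-x^0\|^2\le rd/\log n.\tag{B.3}$$

From now on we work on $\Omega$. Define the Occam gain, the lack of fit and its weight by

$$\mathcal O(\varphi)=\sum_k\big(\Lambda-\log(1+n_k\rho)\big),\qquad R(\varphi)=\|(I-P)x^0\|^2,\qquad\kappa=\frac{n\rho}{\sigma^2(1+n\rho)}.$$

Note that $c\le\kappa\le C$.

**Lemma B.1.** *Let $f(y\mid\varphi,\theta)$ be the likelihood with $\mu$ integrated out. There is a quantity $\ell_0$, not depending on $\varphi$, such that for every configuration,*

$$\big|2\log f(y\mid\varphi,\theta)-\ell_0-\mathcal O+\kappa R\big|\le C(\bar h+R/\Lambda+rd).$$

**Proof.** The groups are independent Gaussian vectors, as in [Kel10, Appendix F], so that

$$-2\log f=nd\log(2\pi\sigma^2)+\sum_k\log(1+n_k\rho)+\frac1{\sigma^2}\Big(\|y-Py\|^2+\sum_k\frac{n_k(\bar y_k-\eta)^2}{1+n_k\rho}\Big).$$

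Replace $1+n_k\rho$ by $1+n\rho$ in the last sum. By (B.1) and (B.2), the error is at most

$$\frac1\rho\sum_k\frac{|n_k-n|}n(\bar y_k-\eta)^2\le C(\bar h+H).$$

The modified sum equals $(\|y-\eta\|^2-\|y-Py\|^2)/(1+n\rho)$. Hence, up to a term not depending on $\varphi$,

$$2\log f=\mathcal O-\kappa\|y-Py\|^2+O(\bar h+H).$$

Next,

$$\|y-Py\|^2=\|\varepsilon\|^2-\|P\varepsilon\|^2+\|(I-P)x\|^2+2\langle\varepsilon,(I-P)x\rangle.\tag{B.4}$$

The second term is controlled by (B.2). Let $s^2=H+\|x-x^0\|^2$, so that $s^2\le Crd/\log n$. By (B.3), the last two terms sum to $R+O(s\sqrt R+s^2)$. We conclude using $s\sqrt R\le R/\Lambda+\Lambda s^2$. $\square$

## Appendix C. Proof of Theorem 1 and Corollary 2

Set

$$J(\varphi)=2\log f(y\mid\varphi,\theta)-\ell_0+2\log p(\varphi),\qquad S(\varphi)=\mathcal O-\kappa R+2\log p(\varphi).$$

The posterior probability of $\varphi$ is proportional to $e^{J/2}$, and Lemma B.1 bounds $|J-S|$.

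### C.1 Reduction to a common deformation

The function $\phi(s)=\log(1+s\rho)-\Lambda s/n$ is concave on $[0,n]$ and vanishes at both ends. Moreover, $\phi(n/2)\ge\Lambda/2-\log2\ge\Lambda/4$. Let $g_k=\log(1+n_k\rho)-\Lambda(1-e_k)$. Then

$$g_k\ge\phi(s)\ge0\qquad\text{whenever }\ n(1-e_k)\le s\le\min(n_k,n).\tag{C.1}$$

Thus $\mathcal O=\Lambda\bar h-G$, with $G=\sum_kg_k\ge0$. The quantity $G$ measures the disagreement between subjects as to which voxels are vacated.

For a single map, define

$$F(\psi)=\Lambda h(\psi)-\kappa nR_1(\psi)+2\log p(\psi^{(n)}).$$

Let $F^*=F(\psi_*)$ be its maximum, and $\varphi^*=\psi_*^{(n)}$.

We have $R(\varphi)=\min_\mu\sum_i\|\mu_0-\mu\circ\varphi_i\|^2\ge\sum_iR_1(\varphi_i)$. The maps are independent and identically distributed given $\sigma_S$, so Hölder's inequality gives $p(\varphi)\le\prod_ip(\varphi_i^{(n)})^{1/n}$. Therefore

$$S(\varphi)\le\frac1n\sum_iF(\varphi_i)-G(\varphi)\le F^*-G(\varphi).\tag{C.2}$$

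For $\varphi^*$, we have $R=nR_1(\psi_*)$. A voxel with $j\ge1$ preimages has $g_k=\log\frac{1+jn\rho}{1+n\rho}\le j-1$, and a vacated voxel has $g_k=0$. Hence $G(\varphi^*)\le h(\psi_*)$, and

$$S(\varphi^*)\ge F^*-h(\psi_*).\tag{C.3}$$

Suppose that $t\ge1/n$. Then $r\le2t$, and $t\omega\ge\frac12\log n$ by (A.1). We may therefore apply Lemma A.3 with $a=\lambda t\omega$, where $\lambda$ is a small constant. In case F, $nBa^2/\sigma_S^2\le\lambda^2td\log n$. This gives $F^*\ge(c\lambda-\lambda^2)\,td\log n-Ctd$, and so

$$F^*\ge c\,t\,d\,\Lambda\qquad\text{when }t\ge1/n.\tag{C.4}$$

### C.2 Structure of the probable configurations

**Lemma C.1.** *Let $K>0$. If $\varphi=\varphi^*$, or if $J(\varphi)\ge\max J-Krd$, then*

$$\bar h\le C_Krd,\qquad R\le C_Krd\Lambda,\qquad S(\varphi)\ge F^*-C_Krd .$$

*If $t<1$, then also $\delta\le C_Kr$.*

**Proof.** By Lemma A.3, $F^*\ge F(\mathrm{id})\ge-CH$. By Lemmas A.3 and B.1, $\max J\ge J(\mathrm{id}^{(n)})\ge-Crd$. In both situations, using $\mathcal O\le\Lambda\bar h$ and Lemma B.1, we get

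$$2\Lambda\bar h-\tfrac\kappa2R+2\log p(\varphi)\ge-C_Krd.\tag{C.5}$$

If $t=1$, then $\bar h\le d\le rd$. If $t<1$, we are in case F with $\tau\le r$. Inserting (A.2) and (A.3) into (C.5) gives $\delta^2/\tau\le C_K(\delta+r)$. Hence $\delta\le C_Kr$, and $\bar h\le C_Krd$ by (A.2).

Now (C.5) yields $R\le C_Krd\Lambda$. By Lemma B.1, $|J-S|\le C_Krd$ at both $\varphi$ and $\varphi^*$. Since $J(\varphi)\ge J(\varphi^*)-Krd$, the last claim follows from (C.3). $\square$

**Lemma C.2.** *Let $K>0$. There exist $M$ and $n_0$, depending on $K$, such that the following holds for $n\ge n_0$. If $t\ge1/n$ and $S(\varphi)\ge F^*-Ktd$, then $\bar h\ge ctd$ and $\#\{k:n_k\le M\}\ge ctd$.*

**Proof.** By (C.2), $G\le Ktd$. Since $\Lambda\bar h\ge S(\varphi)$, inequality (C.4) gives $\bar h\ge c_1td$ for some constant $c_1>0$.

Let $K_1=2K/c_1$. Choose $M$ such that $\log(1+M\rho)\ge K_1+1$ on $\Theta$. Then choose $n_0$ such that $M\le n/2$, $\Lambda M/n\le1$ and $\Lambda\ge4K_1$. We claim that $g_k\ge K_1e_k$ whenever $n_k>M$.

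- If $e_k\le\frac12$, take $s=n(1-e_k)$ in (C.1). By concavity, $g_k\ge2e_k\phi(n/2)\ge K_1e_k$.
- If $e_k>\frac12$, take $s=\min(n_k,n/2)$, which lies in $[M,n/2]$. By concavity, $g_k\ge\min(\phi(M),\phi(n/2))\ge K_1$.

Consequently $\sum_{n_k>M}e_k\le G/K_1\le c_1td/2$. The voxels with $n_k\le M$ thus carry a total weight $\sum e_k\ge c_1td/2$, and each $e_k$ is at most $1$. $\square$

### C.3 Proof of Theorem 1

Call a configuration *typical* if $J(\varphi)\ge\max J-4H$. By Lemma A.1, typical configurations have posterior probability at least $1-e^{-H}$. By (A.1), Lemma C.1 applies to them, and so does Lemma C.2 when $t\ge1/n$.

*Statement ii).* The first inequality in (1) is given by Lemma C.2. For the second, (A.2) gives $ct\le C(\delta+1/\omega)$. Since $1/\omega\le2t/\log n$, we get $\delta\ge ct$.

*Statement iii).* Replace $p(\varphi)$ by the supremum of $\exp(-\sum_{i,b}|w_{i,b}|^2/2\sigma_S^2)$ over the displacements that produce $\varphi$. These weights are at most $1$ and factorize over subjects. They satisfy (A.3), and Lemma A.3 with $\psi=\varphi_{w^\circ}$. No other property of $p$ was used in Lemmas C.1 and C.2. A point where the density is at least half its supremum produces a configuration with $J\ge\max J-2\log2$, and the argument for ii) applies.

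*Statement i).* Given $\varphi$ and $y$, the $\mu_k$ are independent Gaussian variables, with means and variances

$$\hat\mu_k=\eta+a_k(\bar y_k-\eta),\qquad V_k=\nu^2(1-a_k),\qquad\text{where }a_k=\frac{n_k\rho}{1+n_k\rho}.$$

Thus $\|\mu-\mu_0\|^2$ has conditional mean $E=\sum_kV_k+\|\hat\mu-\mu_0\|^2$, and conditional variance at most $4\nu^2E$. By Chebyshev's inequality and $1/(rd)\le\zeta/r$, it suffices to show that $crd\le E\le Crd$ for typical $\varphi$.

For the lower bound, Jensen's inequality gives $\sum_kV_k\ge d\nu^2/(1+n\rho)\ge cd/n$. If $t\ge1/n$, Lemma C.2 also gives $\sum_kV_k\ge ctd$.

For the upper bound, we separate the voxels according to whether $n_k<n/2$. Using (B.1),

$$E\le C\Big(\bar h+\frac dn+\sum_k\bar\varepsilon_k^2+\sum_{n_k\ge n/2}\big(\bar x_k-\mu_0(k)\big)^2\Big).$$

Since $1\le n_k/n+|n_k-n|/n$, (B.2) gives $\sum_k\bar\varepsilon_k^2\le C(d/n+\bar h+H)$. By Jensen's inequality, the last sum is at most

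$$\frac2n\sum_i\|x_i-\mu_0\circ\varphi_i\|^2\le\frac4n\|x-x^0\|^2+\frac4n\sum_i\|\mu_0\circ\varphi_i-\mu_0\|^2 .$$

This is at most $Crd$: by A1 if $t=1$, and by (B.3), (A.2) and $\delta\le Cr$ otherwise. Together with $\bar h\le Crd$, this gives $E\le Crd$. $\square$

### C.4 Proof of Corollary 2

Let $s_k=1$ where $\mu_0(k)=0$, and $s_k=-1$ elsewhere. Since $\bar x_k\in[0,\mu_+]$, every configuration satisfies

$$\sum_ks_k\big(\hat\mu_k-\mu_0(k)\big)\ge\min(\eta,\mu_+-\eta)\sum_k(1-a_k)+\sum_ka_ks_k\bar\varepsilon_k .$$

The last sum is Gaussian, with variance at most $d$. Outside an event of probability $2e^{-H}$, its absolute value is at most $2\sqrt{dH}\le Cd/\log n$ for all configurations.

The sum $\sum_k(1-a_k)$ is always nonnegative, and it is at least $cd$ for typical configurations. Averaging over the posterior of $\varphi$ gives

$$\sum_k\big|\mathbb E[\mu_k\mid y,\theta]-\mu_0(k)\big|\ge cd .$$

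We conclude by the Cauchy–Schwarz inequality. $\square$

## Appendix D. Proof of Theorem 3

Here $t=1$ and $1\le r\le2$. We add to $\Omega$ the condition $\big|\|\varepsilon\|^2-nd\big|\le nd/4$, which fails with probability at most $C/d\le C\zeta$. Let $U=\{\mu:\|\mu-\mu_0\|^2\le\epsilon d\}$, where $\epsilon\le\min(1,\epsilon_0)$ will be chosen last.

**Step 1: the noise variance.** By (B.2)–(B.4), $\|y-Py\|^2\ge\|\varepsilon\|^2-Cd\ge nd/2$. Hence, for all $\mu$ and $\varphi$,

$$f(y\mid\mu,\varphi,\sigma^2)\le(2\pi\sigma^2)^{-nd/2}e^{-nd/4\sigma^2}.$$

On the other hand, restrict $\mu$ to $[-1,1]^d$, and $\sigma^2$ to a compact interval of positive prior mass. By P1, the marginal likelihood is at least $e^{-Cnd}$. There is therefore a fixed compact interval $\Sigma\subset(0,\infty)$ such that $\pi(\sigma^2\notin\Sigma\mid y)\le e^{-nd}$. It remains to show that $\pi(U\mid y,\sigma^2)\le e^{-d}$ for all $\sigma^2\in\Sigma$.

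**Step 2: change of template prior.** Let $\pi_0$ be the standard Gaussian density on $\mathbb R^d$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the posterior obtained with $\pi_0$ in place of $\pi_1$, which corresponds to $\theta=(0,1,\sigma^2)$. Then

$$\pi(U\mid y,\sigma^2)=\frac{\mathbb E_0[\mathbf 1_U\,\pi_1/\pi_0]}{\mathbb E_0[\pi_1/\pi_0]}.$$

By P2, $\pi_1/\pi_0\le e^{Cd}$ on $U$. For every configuration,

$$\mathbb E_0\big[\|\mu\|^2\mid\varphi\big]\le d+2A^2d+2\|P\varepsilon\|^2\le Cd .$$

By P1 and Jensen's inequality, the denominator is thus at least $e^{-Cd}$. It therefore suffices to show that, for any given $K$, we have $\mathbb P_0(U)\le2e^{-Kd}$ when $\epsilon$ is small enough and $n$ large enough.

**Step 3: vacated voxels.** Call a configuration *probable* if $J(\varphi)\ge\max J-2(K+1)d$. Since $H\le d$, the other configurations have total probability at most $e^{-Kd}$ under $\mathbb P_0$. We claim that every probable configuration has at least $c_2d$ voxels with $n_k\le M$, for some constants $c_2$ and $M$. Without centering, this follows from Lemmas C.1 and C.2.

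With centering, write $p'$ and $J'$ for the prior and the criterion, and keep the notation $p,S,F^*,\varphi^*$ for the uncentered prior. We need two facts.

(a) Let $\gamma=a_0+(n-1)DB/2$. After integrating out $\sigma_S$, the densities of $(w_1,\dots,w_{n-1})$ without and with centering are

$$Z\Big(b_0+\tfrac12\sum_{i<n}\|w_i\|^2\Big)^{-\gamma}\qquad\text{and}\qquad Z\,n^{DB/2}\Big(b_0+\tfrac12\sum_{i\le n}\|w_i\|^2\Big)^{-\gamma},$$

with the same constant $Z$, and with $w_n=-\sum_{i<n}w_i$. Since $\sum_{i\le n}\|w_i\|^2\le n\sum_{i<n}\|w_i\|^2$ and $n\le d$, their ratio lies between $e^{-CH}$ and $e^{CH}$. By Lemma A.1, the maxima of $p$ and $p'$ over the last map, the other maps being fixed, also agree up to a factor $e^{CH}$.

(b) Changing the last map changes $\mathcal O$ and $R$ by at most $Cd$. Indeed, the last subject adds between $0$ and $\rho d$ to $\sum_k\log(1+n_k\rho)$. In the minimization defining $R$, we may impose $|\mu|\le A$, so this subject contributes between $0$ and $4A^2d$.

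By (a), (b) and Lemma C.1, a suitable change of the last map of $\varphi^*$ gives a configuration with

$$\mathcal O-\kappa R+2\log p'\ge F^*-Cd\qquad\text{and}\qquad R\le Cd\Lambda .$$

Lemma B.1 then shows that $\max J'\ge F^*-Cd$.

Now let $\varphi$ be probable, so that $J'(\varphi)\ge F^*-C_Kd\ge-C_Kd$. Lemma B.1 gives $J'\le2\Lambda d-\kappa R/2+Cd$, whence $R(\varphi)\le C_Kd\Lambda$. Applying Lemma B.1 once more, $\mathcal O-\kappa R+2\log p'\ge F^*-C_Kd$ at $\varphi$. By (a) and (b), changing the last map of $\varphi$ gives a configuration $\tilde\varphi$ with $S(\tilde\varphi)\ge F^*-C_Kd$.

By Lemma C.2, $\tilde\varphi$ has at least $cd$ voxels with $\tilde n_k\le M$. Finally, $n_k\le\tilde n_k+\#\varphi_n^{-1}(k)$, and at most $cd/2$ voxels have more than $2/c$ preimages under $\varphi_n$. The claim follows, with $c_2=c/2$ and with $M+2/c$ in place of $M$.

**Step 4: conclusion.** Given a probable configuration, at least $c_2d$ of the independent Gaussian variables $\mu_k$ have variance at least some constant $V>0$. For each of them, whatever its mean,

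$$\mathbb E_0\big[e^{-(\mu_k-\mu_0(k))^2/\epsilon}\mid\varphi\big]\le(1+2V/\epsilon)^{-1/2}.$$

By Markov's inequality, $\mathbb P_0(U\mid\varphi)\le e^d(1+2V/\epsilon)^{-c_2d/2}$. This is at most $e^{-Kd}$ for $\epsilon$ small enough. Hence $\mathbb P_0(U)\le2e^{-Kd}$. $\square$
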